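# Bias Correction without Invertibility: Linear-Fractional Laws of Motion and a Third-Order Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** When invertibility fails, the proxy variable approach to production function estimation can be corrected so that its bias is of second order in the prediction error for productivity. I ask how much of this remaining bias can be removed. If the disturbance to output is unanticipated and uncorrelated with the next productivity innovation, a one-line change to the moment condition reduces the bias to third order. Under these conditional mean restrictions, no procedure does better in general. I derive the sharp identified set for small prediction errors and show that, for any number of periods, its width is cubic if the law of motion has a nonvanishing Schwarzian derivative. For prediction errors of any size, and under rank and support conditions, a known analytic law of motion point identifies the production function if and only if it is linear-fractional.

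## 1 Introduction

Measurements of productivity and markups begin with an estimate of the production function. Most such estimates use the procedure of Olley and Pakes (1996), Levinsohn and Petrin (2003), and Ackerberg, Caves and Frazer (2015) (henceforth OP/LP/ACF). Its first step predicts output from observables, and its second step uses the prediction to control for lagged productivity. The procedure assumes invertibility, meaning that observables reveal productivity without error.

Doraszelski and Li (2025a) (henceforth DL) reject invertibility in two standard datasets. They show that a suitable first step removes the effect of the prediction error to first order. What remains is bounded by the curvature of the law of motion times the variance of the prediction error. Outside special cases, DL regard the resulting bias as impossible to estimate and offer a sensitivity diagnostic.

This raises a question. Is DL's correction the first in a sequence that eventually removes the bias, or is some bias beyond the reach of any procedure? I show that under conditional mean restrictions the sequence has exactly one more term. The paper makes three contributions.

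First, I provide that term. The covariance of the residuals from the two steps measures the variance of the prediction error. Using it amounts to replacing the tangent line to the law of motion by the closest ratio of two linear functions. The bias falls to third order, and no new nuisance function has to be estimated. The disturbance to output may be large, skewed, and heteroskedastic.

Second, I characterize the sharp identified set when the prediction error is bounded by a small number $\sigma$. A panel of any length matters only through three conditional moments per period. The set lies between two balls with radii of order $\sigma^3$, so the new correction is rate optimal. If the disturbance may be correlated with the next productivity innovation, the order is $\sigma^2$ and DL's correction is rate optimal.

Third, I determine when the bias can be removed entirely, whatever the size of the prediction error. Exact moment conditions exist for linear-fractional laws of motion, $g(\omega)=(a+b\omega)/(c+d\omega)$. For any other analytic law of motion, the data are consistent with a whole neighborhood of production functions, even if the law of motion is known.

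Section 2 gives the setup and Section 3 the correction. Section 4 derives the identified set, and Section 5 treats point identification. Section 6 works through an example, and Section 7 concludes.

## 2 Setup and OP/LP/ACF procedure

Firms are sampled independently and observed in periods $t=1,\dots,T$, with $T\ge2$. I omit the firm index. In logs,
$$q_t=f(k_t,v_t)+\omega_t+\varepsilon_t,\qquad \omega_{t+1}=g(\omega_t)+\xi_{t+1}.$$
Here $q_t$ is output, $k_t$ capital, $v_t$ a variable input, $\omega_t$ productivity, and $q_t^*=q_t-\varepsilon_t$ planned output. The functions $f$ and $g$ depend on $\theta\in\Theta\subset\mathbb R^p$, with true value $\theta^0$. Write $y_t=q_t-f(k_t,v_t)$. I usually suppress $\theta$, and statements about random variables hold almost surely.

**Timing.** The observables $x_t=(k_{t+1},k_t,v_t,\dots)$ are known to the firm before $\varepsilon_t$ is realized. Define the data, the observed history, and the firm's information by
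$$O=(x_1,q_1,\dots,x_T,q_T),\quad H_t=(x_1,q_1,\dots,x_{t-1},q_{t-1},x_t),\quad I_t=(H_t,\omega_1,\dots,\omega_t).$$
Consider the restrictions
$$\text{(M1)}\ \ E[\varepsilon_t|I_t]=0,\qquad \text{(M2)}\ \ E[\xi_{t+1}|I_t]=0,\qquad \text{(M3)}\ \ E[\varepsilon_t\xi_{t+1}|I_t]=0.$$
If they hold for a larger information set, they hold for $I_t$. *Model 2* imposes (M1) and (M2), the timing assumptions behind the OP/LP/ACF procedure. *Model 3* adds (M3), which says that the disturbance is not transmitted to productivity. Each result about model $j\in\{2,3\}$ assumes that the true process satisfies it.

Restriction (M1) treats $\varepsilon_t$ as an unanticipated shock. It excludes serially correlated measurement error, which DL also allow. Neither model restricts input choices or the transition of productivity beyond its mean.

In model $j$, let $V_t$ and $\gamma(w)$ be the first $j$ coordinates of
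$$(y_t,\ y_{t+1},\ y_ty_{t+1})^\top\qquad\text{and}\qquad(w,\ g(w),\ wg(w))^\top .$$

**Lemma 1.** *Model $j$ implies*
$$E[V_t|I_t]=\gamma(\omega_t),\qquad t<T. \tag{1}$$
*Conversely, (1) implies model $j$ with $\omega_T=E[y_T|H_T,\omega_1,\dots,\omega_{T-1}]$.*

*Proof.* The first coordinate of (1) is (M1) for $t<T$, and the stated $\omega_T$ satisfies (M1) at $T$. Given (M1), we may replace $y_{t+1}$ by $\omega_{t+1}$ in (1), because $y_t$ is a function of $I_{t+1}$. The second coordinate is then (M2). Given (M1) and (M2), $E[y_t\omega_{t+1}|I_t]=\omega_tg(\omega_t)+E[\varepsilon_t\xi_{t+1}|I_t]$, so the third coordinate is (M3). ∎

**OP/LP/ACF procedure.** Step 1 estimates $e_t=E[q_t|H_t]$, with residual $u_t=q_t-e_t$. Predicted productivity is $m_t=e_t-f(k_t,v_t)$, and the prediction error is
$$\zeta_t=\omega_t-m_t=q_t^*-e_t.$$
Invertibility means $\zeta_t=0$. In DL's modified step 2, the residual
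$$y_{t+1}-g(m_t)-g'(m_t)u_t \tag{2}$$
is made orthogonal to instruments $z_t$ that are functions of $H_t$. At $\theta^0$, its conditional mean is approximately $\frac12g''(m_t)E[\zeta_t^2|H_t]$.

**Regularity.** I maintain the following throughout, for some constant $K\ge1$.

**Assumption 1.** There is a compact interval $\Omega\subseteq[-K,K]$ such that, for all $\theta$ and $t$:

(i) $g\in C^4(\Omega)$, $g'\ge1/K$, and $g$ and its first four derivatives are bounded by $K$;

(ii) $f$ at the observed inputs, $g$, $g'$, $g''$, and $g'''$ are $K$-Lipschitz in $\theta$;

(iii) $m_t$ and true productivity lie in $\Omega$, at least $1/K$ from its endpoints, and $E[u_t^4|H_t]\le K$.

Unless noted otherwise, $C$ and the constants in $O(\cdot)$ depend only on $K$. In particular, they do not depend on $T$. The value of $C$ may change from line to line.

## 3 Second-order bias correction

Removing the term $\frac12g''E[\zeta_t^2|H_t]$ requires the variance of the prediction error. The variance of $u_t$ does not provide it, because $u_t=\zeta_t+\varepsilon_t$. In model 3, however, Lemma 1 gives, at $\theta^0$,
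$$\operatorname{Cov}(u_t,y_{t+1}|H_t)=\operatorname{Cov}(\omega_t,g(\omega_t)|H_t)\approx g'(m_t)E[\zeta_t^2|H_t].$$
This suggests multiplying the step 2 residual by a linear function of the step 1 residual. Define
$$\kappa=\frac{g''}{2g'},\qquad Sg=\frac{g'''}{g'}-\frac32\Big(\frac{g''}{g'}\Big)^2 ,$$
where $Sg$ is the Schwarzian derivative of $g$. Let $\hat e_t$ be any function of $H_t$ with $\hat m_t=\hat e_t-f(k_t,v_t)\in\Omega$ for all $\theta$, and let $\hat u_t=q_t-\hat e_t$. I replace (2) by
$$R_t=\big(y_{t+1}-g(\hat m_t)\big)\big(1-\kappa(\hat m_t)\hat u_t\big)-g'(\hat m_t)\hat u_t. \tag{3}$$

**Theorem 1.** *In model 3, at $\theta^0$, we have $E[R_t|I_t]=\rho(\hat m_t,\,q_t^*-\hat e_t)$, where*
$$\rho(m,d)=\big(g(m+d)-g(m)\big)\big(1-\kappa(m)d\big)-g'(m)d=\tfrac16g'(m)Sg(m)\,d^3+O(d^4).$$
*The function $\rho$ vanishes identically if and only if $g$ is linear-fractional.*

*Proof.* Because $\hat u_t=y_t-\hat m_t$, the residual $R_t$ is affine in $V_t$ with coefficients that are functions of $H_t$. Lemma 1 therefore gives the first claim.

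In the Taylor expansion of $\rho$, the coefficient on $d$ is zero, that on $d^2$ is $\frac12g''-\kappa g'=0$, and that on $d^3$ is $\frac16g'''-\frac12\kappa g''=\frac16g'Sg$.

Finally, $\rho(m,\cdot)=0$ says that $g(m+d)=g(m)+g'(m)d/(1-\kappa(m)d)$. Such a $g$ is linear-fractional, and direct calculation shows that every linear-fractional function has this form around every $m$. ∎

Theorem 1 does not require $\hat e_t$ to be a conditional expectation. It treats the failure of invertibility and the estimation error from step 1 alike, since $q_t^*-\hat e_t=\zeta_t+(e_t-\hat e_t)$. This carries over to the GMM estimator.

**Corollary 1.** *In model 3, let $\Theta$ be compact, let $h$ be a bounded vector function, and let $\hat e$ be computed from an independent sample. Holding $\hat e$ fixed, suppose $G(\theta)=E[\sum_{t<T}h(z_t)R_t]$ satisfies $|G(\theta)-G(\theta^0)|\ge|\theta-\theta^0|/K$ for all $\theta$. If $\hat\theta$ minimizes the norm of the sample analog of $G$ over $N$ firms, then, for fixed $T$,*
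$$|\hat\theta-\theta^0|=O_p\Big(N^{-1/2}+\sum_{t<T}E|q_t^*-\hat e_t|^3\Big).$$

The proof is in Appendix A. Both errors are thus negligible relative to sampling noise if their $L^3$ norms are $o(N^{-1/6})$. A second-order remainder requires $o(N^{-1/4})$. Under invertibility, (3) is Neyman orthogonal to second order in the sense of Mackey, Syrgkanis and Zadik (2018).

## 4 Sharp identified set and limits to bias correction

Residual (3) uses three conditional moments. One might hope to go further with higher moments or additional periods. This section shows that they add nothing.

A *structure* for $\theta$ in model $j$ is a joint distribution of $O$ and productivity that has the observed marginal for $O$, has $\omega_t\in\Omega$ for $t<T$, and satisfies model $j$ at $\theta$. The sharp identified set $\Theta_j$ consists of all $\theta$ that have a structure. Let $\Theta_j(\sigma)$ consist of all $\theta$ that have a structure with $|\zeta_t|\le\sigma$ for $t<T$.

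Write $\mu_t=E[V_t|H_t]$. Let $\bar V_t=E[V_t|H_{t+1}]$, which is $V_t$ with $m_{t+1}$ in place of $y_{t+1}$.

**Assumption 2.** For all $\theta$ and $t<T$, the eigenvalues of $\operatorname{Var}(\bar V_t|H_t)$ are at least $1/K$.

This holds, for example, if the conditional density of $(y_t,m_{t+1})$ is bounded below on a fixed square. In words, output is noisy, and next period's observables reveal part of the productivity innovation.

**Lemma 2.** *Under Assumption 2, there is a vector $L_t$, a function of $H_{t+1}$, such that*
$$|L_t|\le C,\qquad E[L_t|H_t]=0,\qquad E[V_tL_t^\top|H_t]=\mathrm{Id}.$$

*Proof.* Condition on $H_t$. Let $D=\bar V_t-\mu_t$, $\phi=D/|D|$ with $0/0=0$, and $A=E[D\phi^\top]$. The matrix $A$ is symmetric. For a unit vector $a$, the Cauchy–Schwarz inequality gives
$$K^{-2}\le\big(E[(a^\top D)^2]\big)^2\le(a^\top Aa)\,E|D|^3.$$
Assumption 1 bounds $E|D|^3$, so $\|A^{-1}\|\le C$. Take $L_t=A^{-1}(\phi-E\phi)$. ∎

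**Theorem 2.** *Under Assumption 2, there is a constant $C$ such that, for $\sigma\le1/C$, we have $\theta\in\Theta_j(\sigma)$ if and only if*
$$\mu_t\in\operatorname{conv}\{\gamma(w):|w-m_t|\le\sigma\}\qquad\text{for all }t<T. \tag{4}$$

*Proof.* *"Only if" part:* By Lemma 1, $\mu_t=E[\gamma(\omega_t)|H_t]$.

*"If" part:* By (4) and Carathéodory's theorem, there is a distribution $\pi_t$ on at most $j+1$ points of $[m_t-\sigma,m_t+\sigma]$ with $\int\gamma\,d\pi_t=\mu_t$. The admissible points and weights form a compact-valued correspondence of $(m_t,\mu_t)$ with closed graph. Hence $\pi_t$ can be chosen as a measurable function of $H_t$.

Keep the observed distribution of $O$. Given $O$, draw $\omega_1,\dots,\omega_{T-1}$ independently, with $\omega_t$ drawn from
$$\big[1+L_t^\top(\gamma(w)-\mu_t)\big]\,\pi_t(dw). \tag{5}$$
This measure has total mass one. It is nonnegative for small $\sigma$, because (4) implies $|\gamma(w)-\mu_t|\le C\sigma$ on the interval.

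The draws before period $t$ depend on $O$ only through $H_t$. Given $H_t$, they are therefore independent of $(O,\omega_t)$. Since $E[L_t|H_t]=0$, the distribution of $\omega_t$ given $H_t$ is $\pi_t$. By Bayes' rule, the distribution of $O$ given $I_t$ is its distribution given $H_t$, reweighted by the bracket in (5) at $w=\omega_t$. Lemma 2 now yields
$$E[V_t|I_t]=\mu_t+E[V_tL_t^\top|H_t]\,(\gamma(\omega_t)-\mu_t)=\gamma(\omega_t).$$
Lemma 1 completes the proof, with $\omega_T=m_T$. ∎

Theorem 2 reduces identification to the thickness of the convex hull of a short arc. In model 2, the arc lies in the plane and its hull has thickness of order $|g''|\sigma^2$. In model 3, it is a space curve and its hull has thickness of order $|Sg|\sigma^3$.

To make this explicit, let $n_t=E[y_{t+1}|H_t]$ and $c_t=\operatorname{Cov}(u_t,y_{t+1}|H_t)$. The conditional means of (2) and of (3) with $\hat e_t=e_t$ are
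$$\psi_{2t}=n_t-g(m_t),\qquad\psi_{3t}=n_t-g(m_t)-\kappa(m_t)c_t .$$
Also define
$$\nu_t=\frac{c_t}{g'(m_t)\sigma^2},\qquad B_t=\tfrac16\,g'(m_t)\,|Sg(m_t)|\,\nu_t(1-\nu_t)\,\sigma^3 .$$

**Corollary 2.** *Under Assumption 2, there is a constant $C$ such that the following holds for $\sigma\le1/C$.*

*(i) If $\theta\in\Theta_3(\sigma)$, then $0\le\nu_t\le1+C\sigma$ and $|\psi_{3t}|\le B_t+C\sigma^4$ for all $t<T$.*

*(ii) If $0\le\nu_t\le1-C\sigma$ and $|\psi_{3t}|\le B_t-C\sigma^4$ for all $t<T$, then $\theta\in\Theta_3(\sigma)$.*

The proof is in Appendix B. To leading order, the model says exactly that the new moment is at most $B_t$ in absolute value, and the constant in $B_t$ is sharp.

Turning this into a statement about $\theta$ requires a rank condition.

**Assumption 3.** For all $\theta$, $\ \max_{t<T}E|\psi_{jt}(\theta)-\psi_{jt}(\theta^0)|\ge|\theta-\theta^0|/K$.

**Theorem 3.** *Let Assumptions 2 and 3 hold in model $j$. Suppose the true prediction error satisfies $|\zeta_t|\le\sigma/2$ and $E[\zeta_t^2|H_t]\ge\sigma^2/K$. Suppose also that, at $\theta^0$ and throughout $\Omega$, $|g''|\ge1/K$ if $j=2$ and $|Sg|\ge1/K$ if $j=3$. Then there is a constant $C$ such that, for $\sigma\le1/C$ and every $T\ge2$,*
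$$\{\theta\in\Theta:|\theta-\theta^0|\le\sigma^j/C\}\ \subseteq\ \Theta_j(\sigma)\ \subseteq\ \{\theta\in\Theta:|\theta-\theta^0|\le C\sigma^j\}.$$

The proof is in Appendix B. The first inclusion limits every procedure. If $\theta^0$ is interior to $\Theta$, then any given component of $\theta$ differs by order $\sigma^j$ across two structures that generate identical data. Under one of them, any estimator errs by order $\sigma^j$ with probability at least one half, at every sample size. This remains true if $g$ and $\sigma$ are known.

The bias of DL's correction thus has the best possible order in model 2, and that of (3) has the best possible order in model 3. If $Sg$ vanishes somewhere, the second inclusion still holds, but the set may be smaller.

The third-order limit does not arise because (M3) is only a covariance restriction.

**Proposition 1.** *Under the conditions of Theorem 3 with $j=3$, suppose also that, for $t<T$, $|E[y_{t+1}|H_t,q_t]-n_t|\le K\sigma^2$ at $\theta^0$ and $\operatorname{Var}(m_{t+1}|H_t,q_t)\ge1/K$ for all $\theta$. Then, for $\sigma\le1/C$, every $\theta\in\Theta_3(\sigma)$ has a structure with $|\zeta_t|\le\sigma$ and $E[\xi_{t+1}|I_t,\varepsilon_t]=0$.*

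The proof is in Appendix B.

## 5 Point identification

I now drop the requirement that the prediction error be small. In its place, I assume that the data leave planned output uncertain within some interval.

**Assumption 4.** There are intervals $J_t$, determined by $H_t$ and with lengths bounded away from zero, such that the following holds. Given $O$, the true $(q_1^*,\dots,q_{T-1}^*)$ has a density on $J_1\times\dots\times J_{T-1}$ that is bounded above and away from zero, uniformly in $O$.

Call $g$ *exact* on an interval if it is linear there (for $j=2$) or linear-fractional there (for $j=3$).

**Theorem 4.** *Consider model $j$.*

*(i) If $g$ is exact on $\Omega$ for every $\theta$ and Assumption 3 holds, then $\Theta_j=\{\theta^0\}$.*

*(ii) If the true $g$ is not exact on any subinterval of $\Omega$ and Assumptions 2 and 4 hold, then $\Theta_j$ contains a neighborhood of $\theta^0$ in $\Theta$. The structures can be chosen with $q_t^*\in J_t$, so they require no larger prediction errors than the true one.*

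*Hence, if $g$ is known and analytic, $\theta^0$ is interior, and Assumptions 2–4 hold, then the production function is point identified in model 2 if and only if $g$ is linear, and in model 3 if and only if $g$ is linear-fractional.*

The proof is in Appendix C. Part (i) needs no first step. For $g(\omega)=(a+b\omega)/(1+d\omega)$, Lemma 1 gives
$$E\big[y_{t+1}(1+d\,y_t)-a-b\,y_t\,\big|\,H_t\big]=0.$$
At $d=0$, this is the moment condition of Blundell and Bond (2000). Part (ii) shows that their approach extends by this one curvature parameter and no further. It also gives conditions under which DL's remark that the bias cannot be consistently estimated is a theorem.

**Summary.** Each restriction buys one order of bias correction:

| Restrictions | Rate-optimal residual | Unavoidable error | Governed by | Exact if $g$ is |
|---|---|---|---|---|
| (M1), (M2) | DL's (2) | $\sigma^2$ | $g''$ | linear |
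| (M1)–(M3) | (3) | $\sigma^3$ | $Sg$ | linear-fractional |

**Related literature.** Other approaches to a nonlinear law of motion without invertibility use assumptions beyond (M1)–(M3). Hu, Huang and Sasaki (2020) and Brand (2020) use conditional independence or restrict higher moments of the errors. Utamaru (2026) uses three conditionally independent input demands. Doraszelski and Li (2025b) use a special instrument, such as an independent shock to an input price. Theorem 4 shows that some assumption of this kind is necessary for point identification.

The product of the outcome and the mismeasured regressor is a familiar tool in errors-in-variables models (Hausman, Newey, Ichimura and Powell 1991; Schennach 2007). There the first-stage error, here $\zeta_t$, is independent of the instruments. Small-error expansions are also classical (Carroll and Stefanski 1990; Chesher 1991). Evdokimov and Zeleneev (2024) reach a third-order remainder when the measurement error, here $\varepsilon_t$, is small and conditionally independent of the instrument. I impose neither condition and obtain a matching lower bound. Bonhomme, Jochmans, Newey and Weidner (2026) obtain orthogonality of any order from independent copies of the data, which are not available for a firm's productivity in a given period.

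Several tools are borrowed. Convex hull characterizations of moment models with latent variables appear in Schennach (2014), and the extremal two-point distributions in Appendix B are classical (Karlin and Studden 1966). The coupling (5) is of the type studied by Sarmanov (1966). That the Schwarzian derivative measures the gap to the osculating linear-fractional map is standard (Ovsienko and Tabachnikov 2005).

## 6 Example

This example shows that the assumptions can hold jointly, with $K$ independent of $\sigma$, and that the correction matters.

**Data generating process.** Let $f=\beta k+\beta_vv$ with $\beta_v$ known, and let $g(\omega)=\frac12e^\omega-0.9$ be known. Then $\kappa=\frac12$ and $Sg=-\frac12$. Take $\Omega=[-2,2]$, $\Theta=[\beta^0-\frac12,\beta^0+\frac12]$, and $\sigma\le0.1$.

Capital is i.i.d. uniform on $\{-1,1\}$, and $\varepsilon_t$ is i.i.d. logistic and independent of everything else. Productivity is $\omega_t=s_t+\zeta_t$, and the variable input reveals only $s_t$. This happens, for instance, if a demand shock offsets the effect of $\zeta_t$ on input demand.

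The initial $s_1$ is uniform on $[-1,1]$. Given the past, $s_{t+1}$ has the density proportional to $e^{\lambda s}$ on $[-1,1]$ whose mean is $g(\omega_t)$, and $k_{t+2}$ is drawn independently. Given $H_t$ and past productivity, $\zeta_t$ is uniform on $[-\sigma/2,\sigma/2]$ if $k_{t+1}=1$ and on $[-\sigma/4,\sigma/4]$ if $k_{t+1}=-1$.

**Assumptions.** Model 3 and Assumption 1 hold by construction. With $\Delta=\beta-\beta^0$, we have $m_t=s_t-\Delta k_t$. The conditional density of $(y_t,m_{t+1})$ is bounded below on $[-\frac12,\frac12]^2$, which gives Assumption 2. Because $c_t$ does not depend on $\beta$ and $k_{t+1}$ is independent of $(s_t,k_t)$,
$$E\big[k_{t+1}\big(\psi_{jt}(\beta)-\psi_{jt}(\beta^0)\big)\big]=-\Delta, \tag{6}$$
which gives Assumption 3.

The logistic log density is Lipschitz, and the density of $s_{t+1}$ is bounded above and below. This gives Assumption 4. It also implies that conditioning on $q_t$ changes the density of $\zeta_t$ by a factor $1+O(\sigma)$, so the conditions of Proposition 1 hold.

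**Results.** Use period $t$ with instrument $k_{t+1}$. By (6), the asymptotic bias of DL's estimator is
$$E[k_{t+1}g(s_t+\zeta_t)]=\tfrac1{128}E[e^{s_t}]\,\sigma^2+O(\sigma^4).$$
Modeling the law of motion more flexibly does not help, because $k_{t+1}$ is orthogonal to every function of $m_t$. The asymptotic bias with (3) is $O(\sigma^4)$, since $\zeta_t$ is symmetric. The set $\Theta_3(\sigma)$ has width of order $\sigma^3$, as the data cannot establish this symmetry. For small $\sigma$, DL's estimator therefore converges to a point outside $\Theta_3(\sigma)$.

## 7 Concluding remarks

A researcher who regards the disturbance as unanticipated and untransmitted can remove the leading bias left by DL's correction with one additional factor in the step 2 residual. Unless the law of motion is linear-fractional, some bias is then unavoidable, and a longer panel does not change its order.

These limits concern conditional mean restrictions, which are what the OP/LP/ACF moment conditions use. The alternative structures need not have independent disturbances or productivity that is Markov in distribution, so assumptions of that kind may narrow the identified set. The results are also analytic. I have not studied finite-sample performance, including the effect of the product term in (3) on the variance of the estimator.

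## Appendix

### A Second-order bias correction

*Proof of Corollary 1.* Condition on $\hat e$. By Assumption 1, $R_t$ is bounded by, and Lipschitz in $\theta$ with constant, $C(1+|u_t|)(1+|u_{t+1}|)$, which is square integrable. For such a class indexed by a bounded subset of $\mathbb R^p$, the expected largest deviation of the sample mean from the population mean is $O(N^{-1/2})$ (van der Vaart 1998, Example 19.7 and Corollary 19.35). Thus the sample analog $\hat G$ satisfies $s_N=\sup_\theta|\hat G(\theta)-G(\theta)|=O_p(N^{-1/2})$, with constants that do not depend on $\hat e$.

Since $\hat\theta$ minimizes $|\hat G|$, we have $|G(\hat\theta)|\le|G(\theta^0)|+2s_N$. Hence $|\hat\theta-\theta^0|\le2K(|G(\theta^0)|+s_N)$. By Theorem 1, $|G(\theta^0)|\le C\sup|h|\sum_tE|q_t^*-\hat e_t|^3$. ∎

### B Sharp identified set and limits to bias correction

I condition on $H_t$ and drop the subscript $t$ where no confusion arises.

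*Proof of Corollary 2.* Condition (4) says that some distribution of $\zeta$ on $[-\sigma,\sigma]$ with mean zero has $E[g(m+\zeta)]=n$ and $E[\zeta g(m+\zeta)]=c$. For any mean-zero distribution on this interval, write $E\zeta^2=a\sigma^2$ with $a\in[0,1]$. The values of $\nu$ and $\psi_3$ that it generates satisfy
$$\nu=a+O(\sigma),\qquad\psi_3=E[\rho(m,\zeta)]=\tfrac16g'(m)Sg(m)E\zeta^3+O(\sigma^4). \tag{7}$$

(i) We have $c\ge0$ because $g$ is increasing. With $X=\zeta/\sigma$, the inequalities $E[(1\mp X)(X\pm a)^2]\ge0$ give $|E\zeta^3|\le a(1-a)\sigma^3$. The claim follows from (7).

(ii) Let $\pi_a^\pm$ be the mean-zero distribution on $\{\pm\sigma,\mp a\sigma\}$. Its second moment is $a\sigma^2$ and its third moment is $\pm a(1-a)\sigma^3$. The value of $\nu$ it generates is continuous in $a$, equals zero at $a=0$, and is at least $1-C\sigma$ at $a=1$. For each sign, some $a^\pm=\nu+O(\sigma)$ therefore matches the given $c$ exactly.

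By (7), these two distributions generate $\psi_3=\pm\frac16g'Sg\,\nu(1-\nu)\sigma^3+O(\sigma^4)$. Their mixtures have mean zero, match $c$, and generate every $\psi_3$ with $|\psi_3|\le B-C\sigma^4$. Since $c$ and $\psi_3$ determine $n$, condition (4) holds, and Theorem 2 applies. ∎

*Proof of Theorem 3.* *Second inclusion.* If $\theta\in\Theta_j(\sigma)$, then $|\psi_{jt}(\theta)|\le C\sigma^j$. For $j=2$ this follows from a Taylor expansion, and for $j=3$ from (7). The same bound holds at $\theta^0$. Assumption 3 gives $|\theta-\theta^0|\le C\sigma^j$.

*First inclusion.* By Assumption 1, $m$, $n$, $c$, $\psi_2$, and $\psi_3$ are $C$-Lipschitz in $\theta$. The true prediction error has $E\zeta^2=a\sigma^2$ with $1/K\le a\le1/4$. Let $|\theta-\theta^0|\le\epsilon\sigma^j$ with $\epsilon\le1$.

For $j=3$, we have $|E\zeta^3|\le a\sigma^3/2$ and $a(1-a)\ge3a/4$. By (7), at $\theta^0$,
$$B-|\psi_3|\ge\tfrac1{24}g'|Sg|\,a\,\sigma^3-C\sigma^4\ge\sigma^3/C$$
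for small $\sigma$. Moving to $\theta$ changes $\psi_3$ by at most $C\epsilon\sigma^3$, $\nu$ by $O(\sigma)$, and $B$ by $O(\sigma^4)$. For sufficiently small $\epsilon$ and $\sigma$, depending only on $K$, Corollary 2(ii) applies at $\theta$.

For $j=2$, the point mass at zero generates $\psi_2=0$, and the uniform distribution on $\{\pm\sigma\}$ generates $\psi_2=\frac12g''(m)\sigma^2+O(\sigma^3)$. Their mixtures generate all values in between. At $\theta^0$, $\psi_2=\frac12g''(m)a\sigma^2+O(\sigma^3)$, which is inside this range and at least $\sigma^2/C$ from both ends. Moving to $\theta$ changes $\psi_2$ by at most $C\epsilon\sigma^2$ and the ends by $O(\sigma^3)$. Thus (4) holds for small $\epsilon$ and $\sigma$. ∎

*Proof of Proposition 1.* Fix $\theta\in\Theta_3(\sigma)$, so that $|\theta-\theta^0|\le C\sigma^3$. Let $\bar n=E[y_{t+1}|H_t,q_t]$. By Lipschitz continuity in $\theta$ and (7),
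$$|\bar n-n|\le C\sigma^2,\qquad\sigma^2/C\le c\le C\sigma^2.$$
Take $\pi$ as in the proof of Theorem 2. Under $\pi$, the means of $w$ and $g(w)$ are $m$ and $n$, and their covariance is $c$. Since $g'\ge1/K$, we have $\operatorname{Var}_\pi(g)\ge c/K\ge\sigma^2/C$.

The argument of Lemma 2, applied in one dimension, gives two variables bounded by $C$:

- a function $\ell$ of $(H_t,q_t)$ with $E[\ell|H_t]=0$ and $E[u_t\ell|H_t]=1$;
- a function $\lambda$ of $H_{t+1}$ with $E[\lambda|H_t,q_t]=0$ and $E[y_{t+1}\lambda|H_t,q_t]=1$.

Let $r=\bar n-n-c\ell$. Then $|r|\le C\sigma^2$ and $E[r|H_t]=E[u_tr|H_t]=0$. Define
$$\chi(w)=1+(w-m)\ell+\frac{(g(w)-n)\,r}{\operatorname{Var}_\pi(g)} .$$
On the support of $\pi$, $\chi=1+O(\sigma)$. Moreover,
$$\int\chi\,d\pi=1,\quad\int g\chi\,d\pi=\bar n,\quad E[\chi(w)|H_t]=1,\quad E[u_t\chi(w)|H_t]=w-m.$$

Replace (5) by $\chi(w)[1+\lambda(g(w)-\bar n)]\pi(dw)$. By the first two identities, this is a probability distribution for small $\sigma$. As before, it depends on $O$ only through $H_{t+1}$.

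Given $I_t$, the distribution of $q_t$ is reweighted by $\chi(\omega_t)$, so $E[y_t|I_t]=\omega_t$. Given $(I_t,q_t)$, the distribution of the remaining data is reweighted by $1+\lambda(g(\omega_t)-\bar n)$, so $E[y_{t+1}|I_t,q_t]=g(\omega_t)$. Setting $\omega_T=m_T$, (M1) holds in every period. We may therefore replace $y_{t+1}$ by $\omega_{t+1}$, which gives $E[\xi_{t+1}|I_t,\varepsilon_t]=0$. ∎

### C Point identification

*Proof of Theorem 4.* (i) If $\theta\in\Theta_j$, then $\psi_{jt}(\theta)=0$ for all $t<T$. This follows from linearity for $j=2$ and from Theorem 1 for $j=3$. The same is true of $\theta^0$, so Assumption 3 gives $\theta=\theta^0$.

(ii) Here $C$ may depend on the true process and on $T$, but not on $\theta$. The idea is to keep the true distribution of planned output and the data, and to repair the violation of (1) at $\theta$ by a small perturbation.

Write $q_t^*=\inf J_t+|J_t|\tau_t$, with $\tau=(\tau_1,\dots,\tau_{T-1})\in[0,1]^{T-1}$. Let $Q$ be the distribution under which $O$ has its observed distribution and $\tau$ is uniform and independent of $O$. The true distribution has a density $p$ with respect to $Q$, and $1/C\le p\le C$.

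For $\theta$ near $\theta^0$, set $\omega_t=q_t^*-f(k_t,v_t;\theta)$, which lies in $\Omega$, and write $\gamma_t=\gamma(\omega_t)$. For every such $\theta$, $I_t$ carries the same information as $(H_t,\tau_1,\dots,\tau_t)$. By Lemma 1, it suffices to find $\tilde p\ge0$ with
$$\int\tilde p\,d\tau=1\qquad\text{and}\qquad E_Q[\tilde p\,(V_t-\gamma_t)|I_t]=0\quad\text{for all }t<T. \tag{8}$$

*Step 1: The violation is small.* Let $\delta_t=E_Q[p\,(V_t-\gamma_t)|I_t]$, which is zero at $\theta^0$. Moving from $\theta^0$ to $\theta$ changes $V_t-\gamma_t$ by at most $C|\theta-\theta^0|(1+|u_t|+|u_{t+1}|)$. Hence $|\delta_t|\le C|\theta-\theta^0|$.

*Step 2: Any moments can be matched.* A linear relation among $1$ and the coordinates of $\gamma$ on an interval would make $g$ exact on a subinterval. At $\theta^0$, the matrix
$$M_t=\int_0^1\binom{1}{\gamma_t}\binom{1}{\gamma_t}^{\!\top}d\tau_t$$
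is therefore positive definite. It is a continuous function of $\theta$ and of the endpoints of the interval over which $\omega_t$ ranges. Those endpoints lie in a compact set of nondegenerate intervals, so $\|M_t^{-1}\|\le C$ for $\theta$ near $\theta^0$.

For any vector $r$, the function $(1,\gamma_t^\top)M_t^{-1}r$ is bounded by $C|r|$, and its integrals against $1$ and $\gamma_t$ form the vector $r$. We thus obtain a function $b_t$ of $(H_t,\tau_t)$ and a function $a_t$ of $I_t$ such that $|b_t|\le C$, $|a_t|\le C|\theta-\theta^0|$, and
$$\int b_t\,d\tau_t=1,\quad\int b_t\gamma_t\,d\tau_t=\mu_t,\quad\int a_t\,d\tau_t=0,\quad\int a_t\gamma_t\,d\tau_t=\int\delta_t\,d\tau_t .$$
Neither function needs to be positive.

*Step 3: Building blocks.* Define
$$D_t=b_t\big[1+L_t^\top(\gamma_t-\mu_t)\big],\qquad A_t=a_t\big[1+L_t^\top(\gamma_t-\mu_t)\big]-L_t^\top\delta_t .$$
Step 2 gives
$$\int D_t\,d\tau_t=1,\qquad\int A_t\,d\tau_t=0.$$
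Under $Q$, conditioning a function of $O$ on $I_t$ is the same as conditioning it on $H_t$. Lemma 2 therefore gives
$$E_Q[D_t(V_t-\gamma_t)|I_t]=0,\qquad E_Q[A_t(V_t-\gamma_t)|I_t]=-\delta_t.$$
Note that $D_t$ is a function of $(H_{t+1},\tau_t)$ and $A_t$ is a function of $(H_{t+1},\tau_1,\dots,\tau_t)$.

*Step 4: Repair each period separately.* Let $\eta_t=A_t\prod_{s=t+1}^{T-1}D_s$. Then $\int\eta_t\,d\tau=0$. Consider $E_Q[\eta_t(V_s-\gamma_s)|I_s]$.

- If $s<t$, integrating over $\tau_{T-1},\dots,\tau_t$ gives zero.
- If $s=t$, the factors $D_r$ integrate to one, which leaves $-\delta_t$.
- If $s>t$, the factors $D_r$ with $r>s$ integrate to one, and $A_t\prod_{t<r<s}D_r$ is a function of $I_s$. What remains is a multiple of $E_Q[D_s(V_s-\gamma_s)|I_s]=0$.

Hence $\tilde p=p+\sum_{t<T}\eta_t$ satisfies (8). Since $|\eta_t|\le C|\theta-\theta^0|$ and $p\ge1/C$, it is positive for $\theta$ near $\theta^0$. Planned output stays in $J_t$ and $e_t$ is unchanged, so the prediction error has the same range as before.

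The final claim follows because an analytic $g$ that is exact on a subinterval is exact on $\Omega$. ∎
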